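# Heteroscedastic Sequences: What Are All the Moments Worth?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study confidence bounds for a sequence whose mean and central moments of *every* order are linear in known kernel features of adversarial inputs. The inputs then determine the error distribution, so it makes sense to compete with an oracle that knows this distribution and reports its shortest interval. We show that, for every confidence level, the minimax excess half-width per round is $(1+o(1))\ln\ln T/\ln T$, and that an efficient online algorithm attains it. We also find sharp constants for a limited number of moments, for estimating the distribution in Wasserstein distance, and for moments that are smooth functions of the input.

## 1. Introduction

In a heteroscedastic sequence, the spread of the signal changes with the features, and a confidence bound should change with it. If the errors are Gaussian, the conditional variance determines the right width. Otherwise it yields only Chebyshev's inequality, which can be very conservative.

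Anava & Mannor (2016) showed how to learn the conditional mean and variance online, and derived Chebyshev bounds from them. In their Section 4.2 they suggested narrowing these bounds by giving each higher central moment its own linear model. They left the analysis open.

We ask how far this suggestion can go. A bounded distribution is determined by its moments, so once all of them are modeled, nature has no freedom left in choosing the errors. Moreover, each single moment can be learned at a polynomial rate. Can the player then match the intervals of someone who knows the distribution, and how quickly? It can, but only at a logarithmic rate, whose leading term we determine exactly.

### 1.1. Main contribution

**The exact cost of confidence bounds.** Among players whose average miscoverage is at most $\alpha$, the minimax total excess half-width over the oracle is
$$(1+o(1))\,T\,\frac{\ln\ln T}{\ln T}.$$
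The leading constant is one for every $\alpha\in(0,1)$ (Theorem 3.1).

**An efficient algorithm.** It regresses band-limited functions of the residual and never estimates the higher moments themselves. A rule that relies only on $O(\sqrt T)$ regret for each moment loses at least a factor of two.

**The value of $k$ moments.** If only $k\to\infty$ moments are modeled, the cost per round is $(1+o(1))\,2\ln k/(\pi k)$, for $k$ up to about $0.567\ln T$ (Theorem 4.1). At that point the cost is within 13% of what all the moments allow.

**The whole distribution, and smooth moments.** The minimax Wasserstein error per round is $(1+o(1))\,\pi^2/(4\ln T)$ (Theorem 4.2). If all the moments are $s$-Hölder on $[0,1]^d$, both all-moment rates are multiplied by $d/(2s)$. Smoothness thus changes only the constants (Corollary 5.1).

### 1.2. Related Work

Moment-based prediction intervals were developed further by Jung et al. (2021) and, online, by Gupta et al. (2022). They apply Markov-type inequalities to calibrated moments. Ramdas & Manole (2023) shorten such intervals by randomization. These inequalities, like the Chernoff bound proposed by Anava & Mannor (2016), generally leave a constant gap to the true quantile even when the moments are known.

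Online conformal prediction controls average coverage for arbitrary sequences (Gibbs & Candès, 2021). Srinivas (2025) studies its length relative to the best *fixed* interval, whereas our oracle changes its interval every round. We control coverage with a standard feedback update of this kind, analyzed by drift-plus-penalty (Neely, 2010).

Recovering a distribution from inexact moments is severely ill-posed (Talenti, 1987). Kong & Valiant (2017) and Musco et al. (2025) give Wasserstein upper bounds. Jin et al. (2023) show that exponentially accurate moments can be necessary. The order $1/\ln T$ in Theorem 4.2 is therefore expected, and the new part of that theorem is its constant. We know of no earlier determination of even the order in Theorem 3.1.

Our analytic tools are related to extremal band-limited functions (Vaaler, 1985). A term $\ln\tau/\tau$ at bandwidth $\tau$ also occurs in Zolotarev's (1971) inequality for the Lévy metric, and in uniform approximation of a step (Eremenko & Yuditskii, 2007). Using such a two-sided approximation here would lose a factor of $\pi$, so we construct a skewed one. Obtaining hard distributions by duality with polynomial approximation follows Lepski et al. (1999).

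## 2. Preliminaries and Model

### 2.1. Band-Limited Functions

Let $\mathcal B_\tau(A)$ be the set of entire functions of exponential type at most $\tau$ that map $\mathbb R$ into $[-A,A]$. Every $G\in\mathcal B_\tau(A)$ satisfies (Boas, 1954, Chapters 6 and 11)
$$|G(z)|\le Ae^{\tau|\operatorname{Im}z|}\quad(z\in\mathbb C),\qquad |G'(x)|\le A\tau\quad(x\in\mathbb R).\tag{1}$$
A distribution function belongs to $\mathcal B_\tau(1)$ whenever its characteristic function vanishes outside $[-\tau,\tau]$.

### 2.2. Online Gradient Descent with Biased Labels

Let $\mathcal F_t$ contain everything that happens before the signal of round $t$ is drawn. We use the following standard algorithm, which needs only inner products between features.

**Algorithm 1** (Clipped OGD)

- Input: $A,B>0$. Set $w_1=0$ and $\eta=B/(2A\sqrt T)$.
- For $t=1,\dots,T$:
  1. Receive $\Phi_t$ with $\|\Phi_t\|\le1$. Predict $p_t$, the projection of $\langle w_t,\Phi_t\rangle$ onto $[-A,A]$.
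  2. Observe $z_t\in[-A,A]$ and set $w_{t+1}=w_t+\eta(z_t-p_t)\Phi_t$.

**Lemma 2.1.** *Fix $\|w\|\le B$. Let $f_t=\langle w,\Phi_t\rangle$ and $\bar z_t=\mathbb E[z_t\mid\mathcal F_t]$. Then*
$$\sum_t\mathbb E(p_t-f_t)^2\le4AB\sqrt T+\sum_t\mathbb E(\bar z_t-f_t)^2.$$

*Proof.* Telescoping $\|w_t-w\|^2$ gives $\sum_t(p_t-z_t)\langle w_t-w,\Phi_t\rangle\le2AB\sqrt T$. The projection ensures $(p_t-z_t)(\langle w_t,\Phi_t\rangle-p_t)\ge0$. Hence $\sum_t(p_t-z_t)(p_t-f_t)\le2AB\sqrt T$. Take expectations and use $2(p-\bar z)(p-f)\ge(p-f)^2-(\bar z-f)^2$. □

### 2.3. Online Confidence Bounds

In round $t$, nature reveals $x_t$, which may depend on the past. The player announces a closed interval $I_t$ of half-width $c_t$, and then observes $y_t=m_t+\varepsilon_t$. Given $\mathcal F_t$, the error $\varepsilon_t$ has law $P_t$.

Fix $\alpha\in(0,1)$. Following Anava & Mannor (2016), we call a possibly randomized player *valid* if, against every admissible nature,
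$$\frac1T\sum_{t=1}^T\mathbb P(y_t\notin I_t)\le\alpha.\tag{2}$$
Let $q(P)$ be the smallest half-width of a closed interval of $P$-probability at least $1-\alpha$. The *minimax width regret* is
$$\mathcal R_T^{\rm Wid}=\inf_{\text{valid players}}\ \sup_{\text{nature}}\ \sum_{t=1}^T\mathbb E\,[c_t-q(P_t)].$$

### 2.4. Our Assumptions

Write $\mu_n(P)=\int\varepsilon^n\,dP$. Nature is admissible if the following hold.

**(A1)** Each $P_t$ has mean zero and is supported on $[-1,1]$.

**(A2)** There are fixed unknown vectors $u_1,u_2,\dots$ such that $m_t=\langle u_1,\phi_1(x_t)\rangle$ and $\mu_n(P_t)=\langle u_n,\phi_n(x_t)\rangle$ for all $n\ge2$.

**(A3)** $\|u_n\|\le1$ and $\|\phi_n(x)\|\le1$ for all $n$ and $x$.

The maps $\phi_n$ take values in Hilbert spaces, and the player knows their kernels. Minimax quantities include the worst case over these kernels. Logarithms are natural. Implicit constants may depend on $\alpha$ and on a fixed slack parameter $\theta\in(0,1/2)$, which tends to zero at the end of each proof.

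## 3. Our Approach

**Theorem 3.1.** *For every $\alpha\in(0,1)$, as $T\to\infty$,*
$$\mathcal R_T^{\rm Wid}=(1+o(1))\,T\,\frac{\ln\ln T}{\ln T}.$$
*The upper bound uses only the first $O(\ln^2T)$ moments, and its algorithm misses at most $\alpha T$ times on every sample path.*

The constant is the product of two others. The player can learn the error law up to frequency $\tau\sim\frac2\pi\ln T$. Knowing the law up to frequency $\tau$ leaves an excess half-width of $\frac2\pi\cdot\frac{\ln\tau}\tau$. We establish these facts in turn, and then show that neither can be improved.

### 3.1. Learning Band-Limited Statistics

For large $T$, define $\tau,r,k$ and a change of variable $\chi$ by
$$e^{\pi\tau/4}=\frac{\sqrt T}{\ln^6T},\qquad r=1-\frac1\tau,\qquad k=\lceil\tau^2\rceil,\qquad\chi(\varepsilon)=\operatorname{artanh}(r\varepsilon).$$
On $[-1,1]$ we have $r\le\chi'\le\tau$.

Let $\hat m_t$ be the prediction of Algorithm 1 with features $\phi_1(x_t)$, labels $y_t$, $A=2$ and $B=1$. By Lemma 2.1,
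$$\sum_t\mathbb E(\hat m_t-m_t)^2\le8\sqrt T.\tag{3}$$
Let $\tilde\varepsilon_t$ be the projection of $y_t-\hat m_t$ onto $[-1,1]$, and put
$$\Phi_t=k^{-1/2}\big(1,\phi_2(x_t),\dots,\phi_k(x_t)\big).$$

**Proposition 3.2.** *Let $A$ be a constant, $G\in\mathcal B_\tau(A)$ and $g=G\circ\chi$. Run Algorithm 1 with features $\Phi_t$, labels $g(\tilde\varepsilon_t)$ and $B=kAe^{\pi\tau/4}$. Then, uniformly in $G$,*
$$\frac1T\sum_t\mathbb E\Big(p_t-\int g\,dP_t\Big)^2=O(\tau^{-4}).$$

*Proof.* The function $\operatorname{artanh}$ maps the unit disc onto the strip $|\operatorname{Im}z|<\pi/4$. By (1) and Cauchy's estimates,
$$g(\varepsilon)=\sum_{n\ge0}g_n\varepsilon^n,\qquad|g_n|\le Ae^{\pi\tau/4}r^n.\tag{4}$$
Let $w=\sqrt k\,(g_0,g_2u_2,\dots,g_ku_k)$, so that $\|w\|\le B$. Since $\mu_1(P_t)=0$, the value $f_t=\langle w,\Phi_t\rangle$ satisfies
$$\Big|f_t-\int g\,dP_t\Big|\le\sum_{n>k}|g_n|\le A\tau e^{-(1-\pi/4)\tau}.$$
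The function $g$ is $A\tau^2$-Lipschitz, so $|\bar z_t-\int g\,dP_t|\le A\tau^2|\hat m_t-m_t|$. Lemma 2.1 and (3) now bound the average squared error by
$$O\big(k\ln^{-6}T+\tau^4T^{-1/2}+\tau^2e^{-(2-\pi/2)\tau}\big)=O(\tau^{-4}).\qquad\square$$

### 3.2. A Skewed Majorant of the Step

We need a band-limited upper bound on the indicator of a miss. It must be very small inside the optimal interval, where there may be large atoms. Just outside, it may overshoot by a small constant, because optimality leaves little mass there. We exploit this asymmetry. Set
$$\Delta=(1+\theta)\,\frac{2\ln\tau}{\pi\tau}.$$

**Lemma 3.3.** *For large $\tau$ there is a random variable $Z$ whose characteristic function vanishes outside $[-\tau,\tau]$, and for which*
$$\mathbb P(Z\le0)\le1/\tau,\qquad\mathbb E(Z-\Delta)^2\le\theta^3\Delta^2/8.$$

*Proof.* The construction is modeled on the integral representation of Coulomb wave functions. Let $a(\omega)=(1-\omega^2)^j$. As $j$ grows this function concentrates at zero, so we may fix $j\ge2$ with
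$$\int_{-1}^1\frac{\omega^4a(\omega)^2}{(1-\omega^2)^2}\,d\omega\le\frac{\theta^3}{16}\int_{-1}^1a(\omega)^2\,d\omega.$$
Put $\kappa=(1+\theta)\ln\tau/(2\pi)$ and $E(\omega)=\exp(-2i\kappa\operatorname{artanh}\omega)$, and define
$$F(x)=\int_{-1}^1e^{ix\omega}a(\omega)E(\omega)\,d\omega.$$
By Plancherel's theorem, $\int|F|^2=2\pi\int a^2$, which does not depend on $\kappa$. Let $X$ have density proportional to $|F|^2$. Its characteristic function is an autocorrelation of a function supported on $[-1,1]$, so it vanishes outside $[-2,2]$.

Integration by parts gives
$$(x-2\kappa)F(x)=\int_{-1}^1e^{ix\omega}\Big(ia'(\omega)+\frac{2\kappa\omega^2a(\omega)}{1-\omega^2}\Big)E(\omega)\,d\omega.\tag{5}$$
Applying Plancherel's theorem again, for large $\kappa$,
$$\mathbb E(X-2\kappa)^2\le O(1)+(2\kappa)^2\theta^3/16\le(2\kappa)^2\theta^3/8.$$

For the left tail, fix $\vartheta\in(\pi/(1+\theta),\pi)$. The points with $\arg\frac{1+\omega}{1-\omega}=-\vartheta$ form a circular arc from $-1$ to $1$ in the lower half-plane. On this arc $|E(\omega)|=e^{-\vartheta\kappa}$, and $|e^{ix\omega}|\le1$ when $x\le0$. The bracket in (5) is a polynomial with coefficients $O(\kappa)$. The integrand is analytic and bounded between the segment and the arc, so we may move the contour to the arc. Hence
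$$|F(x)|=O\big(\kappa e^{-\vartheta\kappa}/|x-2\kappa|\big)\qquad(x\le0).$$
It follows that $\mathbb P(X\le0)=O(\kappa e^{-2\vartheta\kappa})=o(1/\tau)$. Take $Z=2X/\tau$. □

Let $Y>0$ be independent of $Z$, with $\mathbb P(Y>x)=\min\{1,\Delta^2/x^2\}$ for $x>0$. Then $\mathbb E(|Z|+Y)\le4\Delta$. Define
$$G(x)=\mathbb P(Z\le x)+\theta\,\mathbb P(Z\le x<Z+Y).\tag{6}$$

**Lemma 3.4.** *For large $\tau$, the function $G$ belongs to $\mathcal B_\tau(2)$, is nonnegative on $\mathbb R$, and satisfies $G(x)\ge1$ for $x\ge(1+\theta)\Delta$.*

*Proof.* The function takes values in $[0,2]$. It is a linear combination of the distribution functions of $Z$ and $Z+Y$, both of which lie in $\mathcal B_\tau(1)$.

If $x\ge(1+\theta)\Delta$, then $x-\Delta\ge\theta x/2$. Chebyshev's inequality gives $\mathbb P(Z>x)\le\theta\Delta^2/(2x^2)\le1/4$. On the other hand,
$$\mathbb P(Z\le x<Z+Y)\ge\mathbb P(0<Z\le x)\,\mathbb P(Y>x)\ge\frac{\Delta^2}{2x^2}.$$
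Thus the second term of (6) is at least $\mathbb P(Z>x)$. □

### 3.3. Algorithm and Analysis

Let $\Gamma\subset[-1,1]$ be a grid of $O(\tau)$ points that contains $\pm1$ and has mesh at most $1/\tau$. For $v\in\Gamma$, define the smoothed tails
$$H_t^\pm(v)=\int G\big(\pm(\chi(\varepsilon)-\chi(v))\big)\,dP_t(\varepsilon).$$
Proposition 3.2 provides an online estimate $\hat H_t^\pm(v)$ of each of them.

**Algorithm 2**

- Set $\lambda_1=0$, $\bar\lambda=4/\alpha+1$, $\alpha'=\alpha-\bar\lambda/\sqrt T$ and $\Delta'=(1+\theta)\Delta/r+1/\tau$.
- For $t=1,\dots,T$:
  1. If $\lambda_t>4/\alpha$, announce $I_t=[-2,2]$.
  2. Otherwise, choose $a_t\le b_t$ in $\Gamma$ minimizing $b-a+\lambda_t\big(\hat H_t^-(a)+\hat H_t^+(b)\big)$. Announce $I_t=\hat m_t+[a_t-\Delta',\,b_t+\Delta']$.
  3. Observe $y_t$ and update all copies of Algorithm 1.
  4. Let $J_t=\mathbf 1\{y_t\notin I_t\}$ and set $\lambda_{t+1}=\max\{0,\lambda_t+(J_t-\alpha')/\sqrt T\}$.

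Round $t$ takes $O(t\ln^2T)$ kernel evaluations and arithmetic operations, and $O(\ln T)$ evaluations of the fixed function $G$.

*Proof of the upper bound in Theorem 3.1.* Take $T$ large enough that $\alpha'>0$.

**Coverage.** The interval $[-2,2]$ never misses, so $\lambda_t\le\bar\lambda$ throughout. Summing the updates gives
$$\sum_tJ_t\le\alpha'T+\bar\lambda\sqrt T=\alpha T.$$
Summing the inequalities $\lambda_{t+1}^2\le\lambda_t^2+2\lambda_t(J_t-\alpha')/\sqrt T+1/T$ also gives
$$\sum_t\lambda_t(\alpha-J_t)\le(\tfrac12+\bar\lambda^2)\sqrt T.\tag{7}$$

**The cost of smoothing.** Fix a round with $\lambda=\lambda_t\le4/\alpha$. Let $[a^*,b^*]\subset[-1,1]$ minimize $b-a+\lambda P_t([a,b]^c)$. The minimum is attained by lower semicontinuity, and it is at most $2q(P_t)+\lambda\alpha$. Extending the interval to the right cannot lower the objective, so
$$\lambda P_t\big((b^*,b^*+z]\big)\le z\qquad(z\ge0).\tag{8}$$

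Round $[a^*,b^*]$ outward to grid points $a,b$. Draw $\varepsilon\sim P_t$ independently of $(Z,Y)$, and suppose $Z>0$. The event $Z\le\chi(\varepsilon)-\chi(b)$ then implies $\varepsilon>b^*$. If also $\chi(\varepsilon)-\chi(b)<Z+Y$, then $\varepsilon\le b^*+1/\tau+(Z+Y)/r$. By (6), (8) and Lemma 3.3,
$$\lambda H_t^+(b)\le\lambda P_t(\varepsilon>b^*)+\frac{2\lambda}\tau+\theta\Big(\frac1\tau+\frac{4\Delta}r\Big).$$
The left endpoint is symmetric. Therefore
$$b-a+\lambda\big(H_t^-(a)+H_t^+(b)\big)\le2q(P_t)+\lambda\alpha+\frac{8\theta\Delta}r+O(1/\tau).\tag{9}$$

**The announced interval.** Suppose $|\hat m_t-m_t|\le1/\tau$. A miss on the right implies $\chi(\varepsilon_t)-\chi(b_t)\ge(1+\theta)\Delta$, and similarly on the left. Lemma 3.4 then gives
$$\mathbb E[J_t\mid\mathcal F_t]\le H_t^-(a_t)+H_t^+(b_t).$$
Let $e_t$ be the largest error among the estimates $\hat H_t^\pm(v)$. The choice of $a_t,b_t$ and (9) yield
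$$2c_t-2q(P_t)\le\lambda_t\big(\alpha-\mathbb E[J_t\mid\mathcal F_t]\big)+\frac{(2+10\theta)\Delta}r+O\Big(\frac1\tau+e_t+\mathbf 1\{|\hat m_t-m_t|>1/\tau\}\Big).\tag{10}$$
This also holds when $\lambda_t>4/\alpha$, because then $J_t=0$ and $2c_t=4<\lambda_t\alpha$.

**Summation.** There are $O(\tau)$ estimates, so Proposition 3.2 gives $\frac1T\sum_t\mathbb Ee_t=O(\tau^{-3/2})$. By (3), the indicator in (10) has average expectation $O(\tau^2/\sqrt T)$. Together with (7), this gives
$$\frac1T\sum_t\mathbb E[c_t-q(P_t)]\le\frac{(1+5\theta)\Delta}r+O(1/\tau).$$
Here $r\to1$, $1/\tau=o(\Delta)$ and $\Delta\sim(1+\theta)\ln\ln T/\ln T$. Let $\theta\to0$. □

### 3.4. Worst-Case Error Distributions

We now construct two laws with nearly equal moments that require different intervals. In this subsection $\tau\to\infty$ is a free parameter. Define $0<a<b$ by
$$b=(1+\theta)a,\qquad b-a=(1-\theta)\,\frac{2\ln\tau}{\pi\tau}.$$
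Put $s_*=b-\theta(b-a)$, $\xi_0=\tanh a$ and $\xi_1=\tanh s_*$. Then
$$D:=\xi_1-\xi_0\sim(1-\theta)^2\,\frac{2\ln\tau}{\pi\tau}.$$
The first step shows that a bounded polynomial with controlled coefficients cannot rise faster than our majorant does.

**Lemma 3.5.** *There are $M$ and $\rho$ with $\tau^{-(1-\theta^2)}\le M\le\rho\to0$ such that every polynomial $f=\sum_nf_n\varepsilon^n$ satisfies*
$$|f(\xi_1)|\le\rho\,\max\Big\{\frac1M\max_{[-\xi_0,\xi_0]}|f|,\ \ \max_{[-1,1]}|f|,\ \ \frac{e^{-\pi\tau/4}}M\sum_n|f_n|\Big\}.\tag{11}$$

*Proof.* In the upper half-plane define, with the principal square root,
$$V(z)=\sqrt{\frac{z^2-b^2}{z^2-a^2}},\qquad h(z)=\tau\operatorname{Im}\int_b^zV(\zeta)\,d\zeta.$$
The boundary values of $V$ are $i|V|$ on $(a,b)$ and $-i|V|$ on $(-b,-a)$. They are real outside these two gaps. Set
$$M=\exp\Big(-\tau\int_a^b|V|\Big),\qquad\rho=\exp\Big(-\tau\int_{s_*}^b|V|\Big).$$
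On the real line, $h$ equals $\ln M$ on $[-a,a]$, equals $0$ outside $(-b,b)$, and lies between these values on the gaps. Also $h(s_*)=\ln\rho$.

Since $V=1+O(|z|^{-2})$, the harmonic function $h-\tau\operatorname{Im}z$ is bounded. It is therefore at least $\ln M$. Extend $h$ by $h(\bar z)=h(z)$. On the gaps its normal derivative $\tau\operatorname{Re}V$ vanishes, so the extension is harmonic across them.

Normalize $f$ so that the maximum in (11) is one. Let $\Omega$ be the strip $|\operatorname{Im}z|<\pi/4$ with all real points outside the open gaps removed. On the closed strip $|\tanh z|\le1$. Hence $\ln|f(\tanh z)|-h(z)$ is subharmonic and bounded above on $\Omega$. The three terms in (11) make it nonpositive on $[-a,a]$, on the two real rays, and on the two edges of the strip, respectively. By the maximum principle, in Lindelöf's form that permits an exceptional point at infinity, it is nonpositive on $\Omega$. Evaluating at $s_*$ proves (11).

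It remains to estimate $M$ and $\rho$. For $s\in(a,b)$,
$$\sqrt{\frac{b-s}{b-a}}\le|V(s)|\le\sqrt{1+\theta}\,\sqrt{\frac{b-s}{s-a}}.$$
The first inequality gives $\ln(1/\rho)\ge\frac23\theta^{3/2}\tau(b-a)\to\infty$. The second gives
$$\ln(1/M)\le\sqrt{1+\theta}\cdot\frac\pi2\,\tau(b-a)\le(1-\theta^2)\ln\tau.\qquad\square$$

**Proposition 3.6.** *For large $\tau$ there are symmetric laws $P,Q$ on $[-1,1]$ with*
$$\mu_2(Q)\le\tfrac12,\qquad\sup_n|\mu_n(P)-\mu_n(Q)|=o(e^{-\pi\tau/4}),\tag{12}$$
*that have the following property. Let $\bar P=(1-\theta)Q+\theta P$. Every random interval $I$ with $\mathbb E\,\bar P(I^c)\le\alpha$ satisfies*
$$\tfrac12\mathbb E|I|-(1-\theta)q(Q)-\theta q(P)\ge(1-\theta-o(1))D.$$

*Proof.* Embed the real polynomials in $C[-\xi_0,\xi_0]\oplus C[-1,1]\oplus\ell_1$, normed by the maximum in (11). By the Hahn–Banach and Riesz theorems, there are signed measures $\nu_0$ on $[-\xi_0,\xi_0]$ and $\nu_1$ on $[-1,1]$, and numbers $d_n$, such that
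$$\xi_1^n=\mu_n(\nu_0)+\mu_n(\nu_1)+d_n\qquad(n\ge0),$$
$$M\|\nu_0\|\le\rho,\qquad\|\nu_1\|\le\rho,\qquad M|d_n|\le\rho e^{-\pi\tau/4}.$$
Add the atom $d_0\delta_0$ to $\nu_0$. This makes $d_0=0$ and leaves $M\|\nu_0\|\le2\rho$. Then replace both measures by their symmetrizations.

Let $S_\xi=(\delta_\xi+\delta_{-\xi})/2$, and let $U$ be uniform on $\{1/4\le|\varepsilon|\le1/2\}$. Define
$$Q=M|\nu_0|+M|\nu_1|+p_1S_{\xi_0}+p_2U,\qquad P=Q+M(S_{\xi_1}-\nu_0-\nu_1).$$
Here $p_2=\alpha-2\rho M$, and $p_1\to1-\alpha$ is chosen to give $Q$ mass one. Both $P$ and $Q$ are symmetric probability measures, and they satisfy (12). The $Q$-mass outside $[-\xi_0,\xi_0]$ and the $P$-mass outside $[-\xi_1,\xi_1]$ are at most $\alpha$. Thus $q(Q)\le\xi_0$ and $q(P)\le\xi_1$. Moreover,
$$\bar P\ge p_1S_{\xi_0}+p_2U+\theta MS_{\xi_1}.$$

Let $\lambda=2D/(\theta M)$. The lower bound on $M$ gives $\lambda\to0$. Since $\xi_1=O(D)$ and $M\to0$, we also have $\xi_1/\lambda\to0$. We claim that, for large $\tau$, every interval satisfies
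$$|I|+\lambda\bar P(I^c)\ge2\xi_1+\lambda p_2.\tag{13}$$
This is immediate if $|I|>2\xi_1+\lambda$, so assume $|I|\le2\xi_1+\lambda=o(1)$.

- If $I$ omits $\xi_0$ or $-\xi_0$, then $\bar P(I^c)\ge p_1/2+p_2-o(1)$. This proves (13), since $\xi_1/\lambda\to0$.
- If $I$ contains both points, it misses the support of $U$. On each side, it either extends by $D$ to reach $\pm\xi_1$, or misses an atom of mass $\theta M/2$. Either choice adds $D$ to the left side of (13), which is therefore at least $2\xi_0+2D+\lambda p_2$.

Taking expectations in (13) gives
$$\tfrac12\mathbb E|I|\ge\xi_1-\lambda\rho M=\xi_1-2\rho D/\theta.$$
Finally, $(1-\theta)q(Q)+\theta q(P)\le\xi_0+\theta D$. □

*Proof of the lower bound in Theorem 3.1.* Take $\tau=\frac2\pi\ln T$, so that the moment differences in (12) are $o(T^{-1/2})$. Let $x_t=t$ and $\phi_n(t)=(\mathbf e_0+\mathbf e_t)/\sqrt2$, with $\mathbf e_0,\dots,\mathbf e_T$ orthonormal.

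Given $\beta\in\{0,1\}^T$, let $P_t=P$ if $\beta_t=1$ and $P_t=Q$ otherwise. Set $u_1=0$ and, for $n\ge2$,
$$u_n=\sqrt2\Big(\mu_n(Q)\,\mathbf e_0+\big(\mu_n(P)-\mu_n(Q)\big)\sum_t\beta_t\mathbf e_t\Big).\tag{14}$$
Then $\|u_n\|^2\le\frac12+o(1)$ uniformly in $n$, so every $\beta$ gives an admissible nature.

Draw the $\beta_t$ independently with mean $\theta$. Then $y_t$ has law $\bar P$ and is independent of $I_t$. A valid player satisfies (2) for each $\beta$, and hence on average over $\beta$. Apply Proposition 3.6 to $I_t$ with $t$ uniform on $\{1,\dots,T\}$. For some $\beta$, the regret is at least
$$\big((1-\theta)^3-o(1)\big)\,T\,\frac{\ln\ln T}{\ln T}.$$
Let $\theta\to0$. □

**Remark.** Consider a rule that sees the past signal and estimates of the moments, but not the features. Suppose it knows only that each moment has cumulative squared error $O(\sqrt T)$. Repeat the proof with $e^{\pi\tau/4}=T^{1/4}$ and hidden features $(1,\beta_t)/\sqrt2$. The constant estimates $\mu_n(Q)$ meet this guarantee and reveal nothing about $\beta$. Since $\tau$ is halved, the rule's worst-case regret is asymptotically at least twice the optimum.

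## 4. Extensions

### 4.1. Finitely Many Moments

Suppose that (A2) holds only for $n\le k$, so that nature is otherwise free to choose $P_t$. Denote the minimax width regret by $\mathcal R_{T,k}^{\rm Wid}$.

**Theorem 4.1.** *If $k=k(T)\to\infty$ and $\limsup k/\ln T<1/(2\ln(1+\sqrt2))$, then*
$$\mathcal R_{T,k}^{\rm Wid}=(1+o(1))\,T\,\frac{2\ln k}{\pi k}.$$

*Proof.* For the upper bound, take $\tau=(1-\theta)k$, $r=1-\theta$ and $\chi(\varepsilon)=\arcsin(r\varepsilon)$. Again $r\le\chi'\le\tau$ for large $k$. It suffices to recover Proposition 3.2.

Fix $\gamma>0$ with $r\cosh\gamma<1$, and let $\mathcal E=\{\sin z:|\operatorname{Im}z|\le\gamma\}$. This is a filled ellipse with foci $\pm1$, and $\chi$ is analytic on it. Since $r\mathcal E\subset\mathcal E$, we have $|\operatorname{Im}\chi|\le\gamma$ there. By (1), $|G\circ\chi|\le Ae^{\tau\gamma}$ on $\mathcal E$.

Truncating the Chebyshev series of $G\circ\chi$ at degree $k$ therefore leaves an error of $O(e^{(\tau-k)\gamma})=O(e^{-\theta\gamma k})$ on $[-1,1]$. The resulting polynomial is bounded by $2A$ there. By Bernstein's growth inequality it is bounded by $2A(1+\sqrt2)^k$ on the unit disc, and so are its coefficients.

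The proof of Proposition 3.2 now applies to this polynomial with $B=2kA(1+\sqrt2)^k=T^{1/2-\Omega(1)}$. Section 3.3 bounds the regret per round by $(1+5\theta)\Delta/r+O(1/\tau)$. Let $\theta\to0$.

For the lower bound, take $\tau=k$ in Section 3.4 and replace $\tanh$ by $\sin$. If $\deg f\le k$ and $|f|\le1$ on $[-1,1]$, then $|f(\sin z)|\le e^{k|\operatorname{Im}z|}$ by (1). Thus $\ln|f(\sin z)|-h(z)$ is bounded above in the whole plane. With the plane in place of the strip, the proof of Lemma 3.5 gives (11) for these polynomials without its third term.

The laws in Proposition 3.6 then have exactly the same first $k$ moments. Nature can switch between them with constant features, and the rest of the proof is unchanged. □

At the upper end of this range of $k$, the ratio to the rate in Theorem 3.1 tends to $\frac4\pi\ln(1+\sqrt2)\approx1.122$.

### 4.2. The Whole Distribution

Return to (A1)–(A3), and let the player announce a distribution for $y_t$. Its loss is the distance $W_1$ to the true conditional law, that is, the $L^1$ distance between the two distribution functions. Let $\mathcal R_T^{\rm Law}$ be the minimax expected cumulative loss.

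**Theorem 4.2.** $\mathcal R_T^{\rm Law}=\big(\frac{\pi^2}4+o(1)\big)\,T/\ln T$.

*Proof.* For the upper bound, use the parameters of Section 3.1. The best $L^1$ approximation of the step by a function of type $\tau$ is a function $K\in\mathcal B_\tau(A)$, for an absolute constant $A$, with
$$\int_{\mathbb R}|K-\mathbf 1_{[0,\infty)}|=\frac\pi{2\tau}$$
(see Vaaler, 1985). Let $F_t$ be the distribution function of $P_t$, and put $\tilde F_t(v)=\int K(\chi(v)-\chi(\varepsilon))\,dP_t(\varepsilon)$. Since $\chi'\ge r$,
$$\int_{-1}^1|\tilde F_t-F_t|\le\frac\pi{2r\tau}.$$

The function $\tilde F_t$ is $O(\tau^2)$-Lipschitz. Estimate it by Proposition 3.2 on a uniform grid of mesh at most $\tau^{-4}$. The resulting step function has average expected $L^1$ error $O(\tau^{-2})$. Clip it to $[0,1]$ and rearrange it increasingly. Neither operation increases its $L^1$ distance to the monotone function $F_t$ (Chernozhukov et al., 2009). Finally, translate the resulting law by $\hat m_t$, at an additional cost of at most $|\hat m_t-m_t|$. The average loss is $(1+o(1))\pi/(2\tau)$, where $\tau\sim\frac2\pi\ln T$.

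For the lower bound, let $\tau\to\infty$ be free again. Put $\sigma=\tau+\sqrt\tau$, $z_j=j\pi/\sigma$ and $w(z)=e^{-\sqrt\tau z^2}$. Let $P$ put mass proportional to $w(z_j)$ at $\tanh z_j$ for even $j\in\mathbb Z$. Define $Q$ in the same way for odd $j$.

Integrate $w(z)\tanh^n(z)/\sin(\sigma z)$ along the two lines $\operatorname{Im}z=\pm\pi/4$. On them $|\tanh z|=1$ and $|\sin\sigma z|\ge\sinh(\pi\sigma/4)$. The residue theorem gives, uniformly in $n\ge0$,
$$\Big|\sum_j(-1)^jw(z_j)\tanh^nz_j\Big|=O\big(\sigma e^{\pi^2\sqrt\tau/16-\pi\sigma/4}\big)=o(e^{-\pi\tau/4}).$$
The case $n=0$ compares the two normalizing constants, and that of $P$ is at least one. Both laws are symmetric and converge weakly to $\delta_0$. Hence (12) holds.

Near zero, each atom of $P$ is at distance $(1-o(1))\pi/\sigma$ from the support of $Q$. Thus $W_1(P,Q)\ge(1-o(1))\pi/\tau$. Take $\tau=\frac2\pi\ln T$ and use (14) with independent fair bits. The forecast in round $t$ is independent of $\beta_t$, so its expected loss is at least $W_1(P,Q)/2$. □

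## 5. Application to Smooth Moments

The features in (14) treat distinct inputs as almost unrelated. One might hope that smooth dependence on a low-dimensional input restores polynomial rates, as it does for each individual moment. It does not.

Fix $s>0$ and $d\ge1$. Suppose that each $x\in[0,1]^d$ has a mean $m(x)$ and an error law $P_x$ satisfying (A1). In place of (A2) and (A3), assume that $m$ and all the functions $x\mapsto\mu_n(P_x)$ have $s$-Hölder norm at most one. The norm includes the supremum norm.

**Corollary 5.1.** *In this model,*
$$\mathcal R_T^{\rm Wid}\sim\frac d{2s}\cdot\frac{T\ln\ln T}{\ln T},\qquad\mathcal R_T^{\rm Law}\sim\frac{\pi^2d}{8s}\cdot\frac T{\ln T}.$$

*Proof.* We show that the preceding arguments apply with $\tau$ arbitrarily close, in ratio, to $\frac{4s}{\pi d}\ln T$.

For the upper bounds, take $e^{\pi\tau/4}=T^{(1-2\theta)s/d}$ and define $r,\chi$ as in Section 3.1. Divide $[0,1]^d$ into $N\asymp T^{1-\theta}$ equal cubes. By (4), the function $x\mapsto\int g\,dP_x$ has Hölder norm at most $A\tau e^{\pi\tau/4}$. On each cube it is therefore within $O(\tau T^{-\theta s/d})$ of a Taylor polynomial of degree less than $s$.

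The function is also bounded by $A$. Hence these polynomials have coefficients $O(1)$ in coordinates rescaled to their cubes. Apply Lemma 2.1 with normalized piecewise polynomial features and $B=O(\sqrt N)$, first to the mean and then to each statistic. All average squared errors are $T^{-\Omega(1)}$. This suffices in place of (3) and Proposition 3.2.

For the lower bounds, take $e^{\pi\tau/4}=T^{s/d}$. Choose $x_1,\dots,x_T$ on a grid of spacing $\asymp T^{-1/d}$. Let $\psi_t$ be rescaled copies of a smooth $[0,1]$-valued bump, with disjoint supports and $\psi_t(x_t)=1$. Set $m=0$ and
$$P_x=Q+\sum_t\beta_t\psi_t(x)\,(P-Q).$$
The sum of bumps has Hölder norm $O(T^{s/d})$, so (12) makes every $\beta$ admissible. Both lower-bound arguments then apply unchanged. □

## 6. Conclusion and Discussion

Modeling all the moments of a heteroscedastic sequence closes the gap between Chebyshev bounds and the shortest intervals. It does so at the rate $\ln\ln T/\ln T$, and logarithmically many moments already come within a small factor of this rate.

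Our results are asymptotic, and the lower-order terms decay slowly. The constants are tied to bounded errors and to the unit norm bound on each moment model. We have not determined the exact constant when $k$ lies between the range of Theorem 4.1 and order $\ln^2T$; our bounds place it between $1$ and $1.123$. The rates for finite-dimensional features and for unbounded errors also remain open.
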